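\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\XX{\mathbf{X}}
\def\YY{\mathbf{Y}}
\def\AA{\mathbf{A}}
\def\KK{\mathbf{K}}
\def\MM{\mathbf{M}}
\def\II{\mathbf{I}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cO{\mathcal{O}}
\def\fM{\mathfrak{M}}
\def\fP{\mathfrak{P}}
\def\fs{\mathfrak{s}}
\def\dd{\mathrm{d}}

\begin{document}

\title{On continuous inverses of the projection mapping\\ for an absorbing Markov decision process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a uniformly absorbing Markov decision process under the strong continuity conditions, the projection from strategic probability measures onto occupation measures is known to be continuous. We determine when it is open and when it has a continuous right inverse. The models considered have a single cemetery state with one action, offer at least two actions elsewhere, and are diffuse: before absorption, the law of the state has no atoms and no state is repeated. The projection is then open only if it is injective. It has a continuous right inverse if and only if the state space splits into a part where the current state reveals the preceding state and action, and a part into which the transition operator is compact. Otherwise no right inverse is continuous on any nonempty open set. For a discounted two-action random walk on the circle, with uniform initial distribution and Cantor noise of ratio $\theta<1/2$, a continuous right inverse exists exactly when $1/\theta$ is not a Pisot number.
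\end{abstract}
{\small
\noindent\textbf{Keywords:} Markov decision processes; absorbing model; occupation measures; continuous sections; stationary policies

\noindent\textbf{AMS 2020 Subject Classification:} 90C40}

\section{Introduction}

This paper deals with discrete-time Markov decision processes (MDPs) on Borel spaces that reach an absorbing set in finite mean time under every policy. The convex analytic method treats such a model in two steps. First, each policy is replaced with its occupation measure, which turns the control problem into a linear program. Second, a solution of the program is converted back into a policy, usually the stationary one obtained by disintegration.

The topology of the first step is well understood. Let $\fP:\cS\to\cO$ be the projection from strategic probability measures onto occupation measures. For an isolated cemetery, and under either the strong (S) or the weak (W) continuity conditions, Piunovskiy and Zhang \cite{PZ} proved that $\fP$ is continuous if and only if the model is uniformly absorbing in the sense of \cite{FP}. Dufour and Prieto-Rumeau \cite{DP} showed that, under (S), both properties are equivalent to weak compactness of $\cO$ for any measurable absorbing set. They also gave boundary conditions that yield the same equivalences under (W). The weak and weak-strong topologies on $\cO$ are compared in \cite{DP0,DP,ZZ}.

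How far can the continuity theorem of \cite{DP} be strengthened? Two improvements would make the second step stable as well. If $\fP$ were \emph{open}, every policy could be adjusted slightly so as to follow a small change of its occupation measure. If $\fP$ had a continuous right inverse, or \emph{section}, there would be some rule for choosing policies, possibly randomized and history-dependent, under which convergence of occupation measures implies convergence of the controlled processes.

The closest earlier results that we know give sufficient conditions of a related kind. When the transition kernel has a suitably continuous density, occupation or invariant measures depend continuously on the stationary policy for the Young topology; see \cite{DP22,Y}. Absolute continuity plays the same role in games with incomplete information \cite{B,MW}. It is also known in that field, and in team theory, that without it rapidly oscillating strategies may become correlated in the limit \cite{St,YS}. We borrow this mechanism, together with the idea of approximating randomized policies by deterministic ones in atomless models \cite{FP,MW}. We know of no earlier necessary and sufficient condition for $\fP$ to be open or to have a continuous section.

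We give both conditions for uniformly absorbing models under (S) that have a single cemetery state with one action, offer at least two actions elsewhere, and are \emph{diffuse}. Diffuse models include the atomless MDPs of \cite{FP}. The projection is open only in the degenerate case where the current state determines the whole history (Theorem \ref{th-open}). A continuous section exists if and only if the state space splits into two parts. In the first part, the state reveals the preceding state-action pair. Into the second, the kernel has a compactness property that we call smoothing. When this fails, there is no continuous section over any nonempty open subset of $\cO$ (Theorem \ref{th-main}).

The criterion can fail in very regular models. Our main examples are discounted, have finitely many actions and an isolated cemetery, and satisfy (S), (W) and all the boundary conditions of \cite{DP}. For a linear Gaussian system with invertible dynamics and an initial law equivalent to Lebesgue measure, it fails as soon as the noise is nonzero but degenerate. For a random walk on the circle with uniform initial law and Cantor noise, it depends on an arithmetic property of the dissection ratio. In particular, absolute continuity of the kernel is not necessary.

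Section \ref{sec-2} contains the definitions and some preliminary lemmas. The two theorems and the examples are in Section \ref{sec-3}. Section \ref{sec-4} shows that, under (W) alone, it may happen that no proper closed subset of $\cS$ is mapped onto $\cO$, although $\fP$ is not injective.

\paragraph{Notation and terminology.}
Sets and functions are Borel measurable, and $\II_B$ is the indicator of $B$. For a kernel $Q$, a measure $\mu$ and a function $f$, the symbols $\mu Q$, $Qf$ and $\mu\otimes Q$ have their usual meaning, and $f\mu$ is the measure with density $f$ with respect to $\mu$. The marginal of $\mu$ on $\XX$ is $\mu^{\XX}$. The total variation of a signed measure on $B$ is written $\|\cdot\|_B$. A function of states and actions is \emph{Carath\'eodory} if it is measurable, and continuous in the actions when the states are fixed.

\section{Definitions and preliminary results}\label{sec-2}

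\paragraph{The control model.}
We consider a model $\fM=(\XX,\AA,\{\AA(x)\},Q,\eta)$ as in \cite{DP}. The state and action spaces $\XX$ and $\AA$ are Borel spaces, and $d$ is a metric on $\AA$. The nonempty action sets $\AA(x)$ have a measurable graph $\KK$. The transition kernel is $Q$, and the initial distribution is $\eta$.

A policy $\pi$ draws $A_t\in\AA(X_t)$ from a stochastic kernel given the history $H_t=(X_0,A_0,\dots,X_t)$. It induces a strategic probability measure $\PP_\pi$ on $(\XX\times\AA)^{\mathbb N}$. The set $\cS$ of these measures carries the weak topology. We write $\MM$ for the set of randomized stationary policies and put $\cS_{\MM}=\{\PP_\sigma:\sigma\in\MM\}$. For $\sigma\in\MM$, let $\sigma f(x)=\int f(x,a)\sigma(\dd a|x)$ and $Q_\sigma(\cdot|x)=\int Q(\cdot|x,a)\sigma(\dd a|x)$. A \emph{selector}, that is, a measurable map $\varphi$ with $\varphi(x)\in\AA(x)$, is identified with a deterministic stationary policy.

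\paragraph{Absorbing control models.}
The absorbing set will be a single state $\partial$ at which only one action is available. This removes the freedom of acting after absorption, which occupation measures do not record. Let $\YY=\XX\setminus\{\partial\}$ and let $T$ be the hitting time of $\partial$. Functions on $\YY$ are extended by zero at $\partial$. The occupation measure of $\pi$ is
\[
\mu_\pi(\Gamma)=\sum_{t\ge0}\PP_\pi\{T>t,\ (X_t,A_t)\in\Gamma\}.
\]
The set $\cO$ of these measures carries the weak topology, and the projection mapping is $\fP(\PP_\pi)=\mu_\pi$.

\paragraph{Continuity conditions.}
Until the end of Section \ref{sec-3} we work under the following hypothesis. Its first two items are the Conditions (S) of \cite{DP}.

\medskip\noindent\textbf{Assumption (A).}
\begin{itemize}
\item The multifunction $x\mapsto\AA(x)$ is weakly measurable and has compact values.
\item For all $x$ and $B$, the function $a\mapsto Q(B|x,a)$ is continuous on $\AA(x)$.
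\item The state $\partial$ is absorbing and has a single action. The model is uniformly absorbing: $\EE_\pi[T]<\infty$ for all $\pi$, and $\sup_\pi\sum_{t>n}\PP_\pi\{T>t\}\to0$.
\end{itemize}

We use the following known facts. Items (i) and (ii) are Lemma 2.6, Theorem 4.2 and Corollary 4.6 of \cite{DP}. Item (iii) is Proposition 3.3 of \cite{DP0}.

\begin{lemma}\label{lem-known}
Let Assumption (A) hold.
\begin{itemize}
\item[(i)] The space $\cS$ is compact and metrizable. The map $\PP\mapsto\int F(H_t)\,\dd\PP$ is continuous on $\cS$ for every $t$ and every bounded Carath\'eodory function $F$.
\item[(ii)] The map $\fP$ is continuous, and $\cO$ is compact and metrizable. The map $\mu\mapsto\int f\,\dd\mu$ is continuous on $\cO$ for every bounded Carath\'eodory function $f$.
\item[(iii)] Every $\mu\in\cO$ satisfies $\mu^{\XX}=\eta+\mu Q$ on $\YY$. It can be written $\mu=\mu^{\XX}\otimes\sigma$ with $\sigma\in\MM$, and then $\mu=\mu_\sigma$.
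\end{itemize}
\end{lemma}

There are selectors $\varphi_0,\varphi_1,\dots$ whose values are dense in each $\AA(x)$ \cite[Corollary 18.15]{AB}. A bounded Carath\'eodory function $f$ on $\KK$ extends to one on $\XX\times\AA$ by Hausdorff's formula: for $a\notin\AA(x)$, assign the value
\[
\inf_i\big\{f(x,\varphi_i(x))+d(a,\varphi_i(x))/d(a,\AA(x))\big\}-1 .
\]
Hence Lemma \ref{lem-known} applies to functions such as $Qw$, for bounded measurable $w$.

\paragraph{Sections of the projection mapping.}
A \emph{section} over $V\subseteq\cO$ is a map $s:V\to\cS$ with $\fP(s(\mu))=\mu$ for all $\mu\in V$. The kernel $\sigma$ in Lemma \ref{lem-known}(iii) is unique $\mu^{\XX}$-almost everywhere, so $\PP_\sigma$ depends only on $\mu$. The formula $\fs(\mu)=\PP_\sigma$ defines the \emph{stationary section} $\fs$. It is the inverse of the continuous bijection $\fP:\cS_{\MM}\to\cO$. Therefore
\begin{equation}\label{eq-closed}
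\fs\text{ is continuous}\quad\Leftrightarrow\quad\cS_{\MM}\text{ is compact}.
\end{equation}

\paragraph{Reference policies.}
We call $\xi\in\MM$ a \emph{reference policy} if $\xi(\cdot|x)$ has support $\AA(x)$ for every $x$. An example is $\sum_i2^{-i-1}\delta_{\varphi_i(x)}$. Given $\xi$, let $\lambda_t$ be the restriction to $\YY$ of the law of $X_t$ under $\PP_\xi$, and let $\lambda=\sum_t\lambda_t=\mu_\xi^{\XX}$. By continuity in $a$,
\begin{equation}\label{eq-dom}
Q_\xi(B|x)=0\quad\Rightarrow\quad Q(B|x,a)=0\ \text{ for all }a\in\AA(x).
\end{equation}
By induction, under any policy the law of $X_t$ on $\YY$ is absolutely continuous with respect to $\lambda_t$. So the $\lambda$-null subsets of $\YY$ are those that no policy visits, and they do not depend on $\xi$.

If $B_n$ decreases to a $\lambda$-null set, then $\mu^{\XX}(B_n)\downarrow0$ uniformly on $\cO$, by Lemma \ref{lem-known}(ii) and Dini's theorem. Thus the marginals $\mu^{\XX}$ are uniformly absolutely continuous with respect to $\lambda$. Consequently, for uniformly bounded functions $h_n$,
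\begin{equation}\label{eq-ui}
h_n\to0\text{ in $\lambda$-measure}\quad\Rightarrow\quad\sup_{\mu\in\cO}\int|h_n|\,\dd\mu^{\XX}\to0 .
\end{equation}

\paragraph{Traceable sets and smoothing.}
A \emph{null sequence} is a uniformly bounded sequence of functions $w_n$ on $\YY$ that tends to zero in the weak$^*$ topology of $L^\infty(\lambda)$. For bounded $w$, put $Q^*w(x)=\max_{a\in\AA(x)}|Qw(x,a)|$.

\begin{definition}
\begin{itemize}
\item[(a)] A set $R\subseteq\YY$ is \emph{traceable} if there is a map $\rho:R\to\KK$ such that, $\PP_\xi$-almost surely, $X_0\notin R$ and $(X_t,A_t)=\rho(X_{t+1})$ whenever $X_{t+1}\in R$.
\item[(b)] Given $C,B\subseteq\YY$, the kernel $Q$ is \emph{smoothing from $C$ into $B$} if $Q^*w_n\to0$ in $\lambda$-measure on $C$ for every null sequence $\{w_n\}$ vanishing outside $B$. When $C=\YY$, we say that $Q$ is \emph{smoothing into $B$}.
\end{itemize}
\end{definition}

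For a finite action space, smoothing into $B$ means that each operator $w\mapsto Qw(\cdot,a)$ is compact from $L^\infty(B,\lambda)$ to $L^1(\lambda)$. Smoothing clearly does not depend on the choice of $\xi$. The next lemma shows that traceability does not either.

\begin{lemma}\label{lem-trace}
Under Assumption (A), the property that defines a traceable set holds under every policy.
\end{lemma}
\begin{proof}
It suffices to show that, for $\lambda$-almost every $x$ and all $a\in\AA(x)$,
\[
Q\big(\{y\in R:\rho(y)\ne(x,a)\}\,\big|\,x,a\big)=0 .
\]
For $\lambda$-almost every $x$, this holds for $a$ in a set $G$ of full $\xi(\cdot|x)$-measure, which is dense in $\AA(x)$. If $a\notin G$, choose distinct $a_m\in G$ converging to $a$, and let $D_l=\rho^{-1}\{(x,a_m):m>l\}$. Then $Q(R\setminus D_l|x,a_m)=0$ for $m>l$, so $Q(R\setminus D_l|x,a)=0$. Since $D_l\downarrow\emptyset$, we get $Q(R|x,a)=0$.
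\end{proof}

Let $\Lambda(\dd x,\dd y)=\lambda(\dd x)Q_\xi(\dd y|x)$.

\begin{lemma}\label{lem-smooth}
Let Assumption (A) hold.
\begin{itemize}
\item[(i)] Suppose that $Q$ is smoothing from $C_i$ into $B_i$ for each $i\in\mathbb N$, and that the rectangles $C_i\times B_i$ cover $C\times B$ up to a $\Lambda$-null set. Then $Q$ is smoothing from $C$ into $B$.
\item[(ii)] Suppose that $Q$ is smoothing into $Z$ and that $\mu_n\to\mu$ in $\cO$. Then $\|(f\mu_n)Q-(f\mu)Q\|_Z\to0$ for every bounded Carath\'eodory function $f$.
\end{itemize}
\end{lemma}
\begin{proof}
(i). Let $\{w_n\}$ be a null sequence vanishing outside $B$, with $|w_n|\le1$. Put
\[
G_m(x)=\bigcup\{B_i:i\le m,\ x\in C_i\},\qquad e_m(x)=\max_{a\in\AA(x)}Q(B\setminus G_m(x)|x,a).
\]
Split $G_m(x)$ into atoms of the algebra generated by $B_0,\dots,B_m$. This gives $Q^*w_n\le h_{m,n}+e_m$, where $h_{m,n}\to0$ in $\lambda$-measure as $n\to\infty$. For $\lambda$-almost every $x\in C$, the continuous functions $a\mapsto Q(B\setminus G_m(x)|x,a)$ decrease to zero, by \eqref{eq-dom}. Dini's theorem gives $e_m(x)\downarrow0$, and the claim follows.

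(ii). Choose $w_n$ vanishing outside $Z$, with $|w_n|\le1$, such that the norm in question equals $\int fQw_n\,\dd(\mu_n-\mu)$. Any subsequence has a further subsequence along which $w_n-w$ is a null sequence, for some bounded $w$ vanishing outside $Z$. Along it, $\int fQw\,\dd(\mu_n-\mu)\to0$ by Lemma \ref{lem-known}(ii). The remaining term is at most $\sup|f|\int Q^*(w_n-w)\,\dd(\mu_n^{\XX}+\mu^{\XX})$, which tends to zero by \eqref{eq-ui}.
\end{proof}

\section{Strongly continuous absorbing control models}\label{sec-3}

\subsection{A sufficient condition for a continuous section}

The first result needs no hypothesis on atoms or on the number of actions.

\begin{proposition}\label{prop-suff}
Let Assumption (A) hold. If there is a traceable set $R$ such that $Q$ is smoothing into $Z=\YY\setminus R$, then $\fs$ is continuous.
\end{proposition}
\begin{proof}
Let $\mu_n=\mu_{\sigma_n}\to\mu=\mu_\sigma$, with $\sigma_n,\sigma\in\MM$. Take Carath\'eodory functions $f_0,f_1,\dots$ with values in $[0,1]$ that vanish when the state is $\partial$. Expectations of the products $\prod_{s\le t}f_s(X_s,A_s)$ are continuous on $\cS$. They also separate its points, because trajectories are constant after absorption. Since $\cS$ is compact, it suffices to prove that these expectations converge.

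Define measures on $\YY$ by $\nu^n_0=\eta$ and $\nu^n_{s+1}=(f_s(\nu^n_s\otimes\sigma_n))Q$, and define $\nu_s$ in the same way from $\sigma$. The expectation under $\sigma_n$ is $\int f_t\,\dd(\nu_t^n\otimes\sigma_n)$. We claim that there are functions $k_s:\YY\to[0,1]$ such that
\begin{equation}\label{eq-claim}
\nu_s=k_s\mu^{\XX}\qquad\text{and}\qquad\|\nu^n_s-k_s\mu_n^{\XX}\|_{\YY}\to0 .
\end{equation}
Granting this, the expectation equals $\int f_tk_t\,\dd\mu_n+o(1)$. It therefore converges to $\int f_tk_t\,\dd\mu$, which is the expectation under $\sigma$.

By Lemmas \ref{lem-known}(iii) and \ref{lem-smooth}(ii), we have $\|\mu_n^{\XX}-\mu^{\XX}\|_Z\to0$. Since $\eta(R)=0$, the claim holds for $s=0$ with $k_0=\II_Z\,\dd\eta/\dd\mu^{\XX}$.

Assume it for $s$. Then $\|\nu^n_{s+1}-(f_sk_s\mu_n)Q\|_{\YY}\to0$ and $\nu_{s+1}=(f_sk_s\mu)Q$. On $R$, put $k_{s+1}=(f_sk_s)\circ\rho$. By Lemma \ref{lem-trace}, on $R$ we have
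\[
(f_sk_s\mu_n)Q=k_{s+1}(\mu_nQ)=k_{s+1}\mu_n^{\XX},
\]
and the same holds for $\mu$. On $Z$, let $k_{s+1}$ be the density of $\nu_{s+1}\le\mu^{\XX}$. Both $(f_sk_s\mu_n)Q$ and $k_{s+1}\mu_n^{\XX}$ converge to $\nu_{s+1}$ in total variation on $Z$, the former by Lemma \ref{lem-smooth}(ii). This proves \eqref{eq-claim} for $s+1$.
\end{proof}

\subsection{Diffuse control models}

\begin{definition}
The model is \emph{diffuse} if $\lambda$ has no atoms and $\PP_\pi\{X_s=X_t\ne\partial\}=0$ for all $\pi$ and all $s<t$.
\end{definition}

This holds in particular when $\eta$ and all the measures $Q(\cdot|x,a)$ have no atoms in $\YY$, which is the atomless case of \cite{FP}. The next lemma is a purification argument of a familiar kind.

\begin{lemma}\label{lem-pure}
Let Assumption (A) hold.
\begin{itemize}
\item[(i)] For every selector $\varphi$, the fiber $\fP^{-1}(\mu_\varphi)$ is $\{\PP_\varphi\}$.
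\item[(ii)] If the model is diffuse, every $\PP_\sigma$ with $\sigma\in\MM$ is a limit of strategic measures of selectors.
\end{itemize}
\end{lemma}
\begin{proof}
(i). If $\mu_\pi=\mu_\varphi$, then $\mu_\pi$ is carried by the graph of $\varphi$. Hence $A_t=\varphi(X_t)$ almost surely for all $t$.

(ii). Choose a measurable $\Theta:\XX\times[0,1]\to\AA$ with $\Theta(x,u)\in\AA(x)$ such that $\Theta(x,U)$ has law $\sigma(\cdot|x)$ when $U$ is uniform. Partition $\YY$ into countably many cells of diameter at most $1/m$, and attach to the cells independent uniform variables $U_C$. Define a random selector by $\phi_m(x)=\Theta(x,U_C)$ for $x\in C$.

Fix $t$. Given $\phi_m$, run two independent copies of the process up to time $t$. Let $G_m$ be the event that all their states in $\YY$ lie in different cells. On $G_m$, every action taken in $\YY$ uses a fresh uniform variable. So the unconditional law of the two histories agrees on $G_m$ with their law under $\PP_\sigma\otimes\PP_\sigma$. Under the latter measure the states in $\YY$ are almost surely distinct, because the model is diffuse, and so the probability of $G_m$ tends to one.

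For bounded $F$, the first two moments of the random variable $\EE_{\phi_m}[F(H_t)]$ therefore converge to $\EE_\sigma[F(H_t)]$ and to its square. So this variable converges to $\EE_\sigma[F(H_t)]$ in probability. Applying this to finitely many continuous $F$ shows that every neighborhood of $\PP_\sigma$ contains the strategic measure of a selector.
\end{proof}

It follows that no section is more regular than the stationary one.

\begin{proposition}\label{prop-best}
Let Assumption (A) hold and let the model be diffuse. If $s$ is a section over an open set $V\subseteq\cO$, then $\fs(V)\subseteq\overline{s(V)}$. If $s$ is continuous, then $s=\fs$ on $V$.
\end{proposition}
\begin{proof}
Let $\mu\in V$ and choose selectors with $\PP_{\phi_m}\to\fs(\mu)$. Then $\mu_{\phi_m}\to\mu$. For large $m$ we thus have $\mu_{\phi_m}\in V$, and $s(\mu_{\phi_m})=\PP_{\phi_m}$ by Lemma \ref{lem-pure}(i). Both statements follow.
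\end{proof}

\subsection{Necessity of the condition}

In this subsection Assumption (A) holds, the model is diffuse, and $\AA(x)$ has at least two points for every $x\in\YY$. We fix a reference policy $\xi$ and a number $\epsilon\in(0,1)$. Let $\MM_\epsilon$ be the set of $\sigma\in\MM$ with $\sigma\ge(1-\epsilon)\xi$. We shall draw consequences from the following hypothesis.

\medskip\noindent\textbf{Condition (H).} The closure of $\{\PP_\sigma:\sigma\in\MM_\epsilon\}$ is contained in $\cS_{\MM}$.

\paragraph{Writing a function into the actions.}
Choose selectors $\alpha_0,\alpha_1$ that differ at every point of $\YY$. For $x\in\YY$, put
\[
g(x,a)=\frac{d(a,\alpha_0(x))}{d(a,\alpha_0(x))+d(a,\alpha_1(x))},\qquad
\tilde g=\frac2\epsilon\big(g-(1-\epsilon)\xi g\big)-1 .
\]
These are bounded Carath\'eodory functions. For $w:\YY\to[-1,1]$, let
\begin{equation}\label{eq-signal}
\xi^w=(1-\epsilon)\xi+\epsilon\Big(\frac{1-w}2\,\delta_{\alpha_0}+\frac{1+w}2\,\delta_{\alpha_1}\Big),
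\qquad\text{so that}\quad\xi^w\tilde g=w .
\end{equation}

\begin{lemma}\label{lem-test}
Assume (H). Let $w_n:\YY\to[-1,1]$ vanish outside $B$, and let $\sigma_n\in\MM_\epsilon$ agree with $\xi^{w_n}$ on $B$. Every subsequence has a further subsequence along which $\PP_{\sigma_n}\to\PP_\sigma$ for some $\sigma\in\MM$, and
\begin{equation}\label{eq-test}
\EE_{\sigma_n}[F(H_t)w_n(X_t)]\to\EE_\sigma[F(H_t)w(X_t)]
\end{equation}
for all $t$ and all bounded Carath\'eodory $F$. Here $w$ is a bounded function that vanishes outside $B$ and does not depend on $t$ or $F$.
\end{lemma}
\begin{proof}
The subsequence exists by compactness of $\cS$ and (H). Let $w=\II_B\,\sigma\tilde g$. By \eqref{eq-signal}, the two sides of \eqref{eq-test} are the expectations of $F(H_t)\II_B(X_t)\tilde g(X_t,A_t)$ under $\sigma_n$ and under $\sigma$. Apply Lemma \ref{lem-known}(i).
\end{proof}

What matters is that one function $w$ serves for all the ways of arriving at $B$. We shall compute $w$ from one way of arriving and use its value for another.

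\paragraph{Layers of the state space.}
Choose densities $p_t=\dd\lambda_t/\dd\lambda$ with $\sum_tp_t=1$ everywhere on $\YY$. The sets
\[
Y_k=\{p_0=\dots=p_{k-1}=0<p_k\},\qquad k\ge0,
\]
form a partition of $\YY$. They classify the states by the earliest time at which they can be reached, and they have three properties.
\begin{itemize}
\item[(L1)] On $Y_k$, the measures $\lambda$ and $\lambda_k$ are equivalent.
\item[(L2)] Under any policy, $X_t\in Y_0\cup\dots\cup Y_t\cup\{\partial\}$ almost surely. So the law of $X_t$ under a stationary policy depends only on the values of that policy on $Y_0\cup\dots\cup Y_{t-1}$.
\item[(L3)] If $k>j+1$, then $\Lambda(Y_j\times Y_k)=0$.
\end{itemize}
Property (L1) is immediate. Property (L2) holds because $\lambda_t(Y_k)=0$ for $k>t$. Property (L3) follows from $\lambda_{j+1}(Y_k)=0$ and (L1).

\begin{lemma}\label{lem-rect}
Assume (H). Let $C\subseteq Y_j$ and let $B\subseteq\YY$ be disjoint from $C$. Then $Q$ is smoothing from $C$ into $B$ in each of the following cases:
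\begin{itemize}
\item[(i)] $B\subseteq Y_k$ for some $k\le j$;
\item[(ii)] $B\subseteq Y_{j+1}$, and on $B$ we have $\lambda\ll(\II_{Y_j\setminus C}\lambda_j)Q_\xi$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\{w_n\}$ be a null sequence vanishing outside $B$, with $|w_n|\le1$, and let $\{\phi_n\}$ be any sequence of selectors. Define $\sigma_n\in\MM_\epsilon$ to be $\xi^{w_n}$ on $B$, $(1-\epsilon)\xi+\epsilon\delta_{\phi_n}$ on $C$, and $\xi$ elsewhere. Take a subsequence as in Lemma \ref{lem-test}.

We first show that $w=0$ $\lambda$-almost everywhere. Let $h$ be a bounded function on $\YY$. In case (i), the law of $X_k$ on $\YY$ is $\lambda_k$ under every $\sigma_n$, by (L2), and hence also under $\sigma$. Taking $t=k$ and $F=h(X_k)$ in \eqref{eq-test} gives
\[
\int hw\,\dd\lambda_k=\lim_n\int hw_n\,\dd\lambda_k=0,
\]
and (L1) applies. In case (ii), the measure $\PP_{\sigma_n}\{X_j\in Y_j\setminus C,\ X_{j+1}\in\cdot\}$ equals $(\II_{Y_j\setminus C}\lambda_j)Q_\xi$ for every $n$. The same argument applies with $t=j+1$ and $F=\II_{Y_j\setminus C}(X_j)h(X_{j+1})$.

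Let $\lambda_j^n$ be the law of $X_j$ on $\YY$ under $\sigma_n$. Apply \eqref{eq-test} with $t=j+1$ and $F=\II_C(X_j)f(X_j,A_j)$, where $f$ is $g$ or $1-g$. The limit is zero, so
\begin{equation}\label{eq-rect}
\int_C\sigma_n(fQw_n)\,\dd\lambda_j^n\to0 .
\end{equation}
This holds along the whole sequence, because we could start from any subsequence.

By (L2), the measure $\lambda_j^n$ does not depend on $\phi_n$. Also $\lambda_j^n\ge(1-\epsilon)^j\lambda_j$. Use \eqref{eq-rect} twice, with $\phi_n(x)$ maximizing and then minimizing $f(x,\cdot)Qw_n(x,\cdot)$ on $\AA(x)$; such selectors exist by \cite[Theorem 18.19]{AB}. Subtracting gives
\[
\int_C\Big(\max_{a\in\AA(x)}(fQw_n)(x,a)-\min_{a\in\AA(x)}(fQw_n)(x,a)\Big)\lambda_j(\dd x)\to0 .
\]
The function $f(x,\cdot)$ vanishes at $\alpha_0(x)$ or at $\alpha_1(x)$, so the integrand is at least $\max_a|fQw_n|(x,a)$. Adding the estimates for $f=g$ and $f=1-g$, we obtain $\int_CQ^*w_n\,\dd\lambda_j\to0$. The result follows from (L1).
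\end{proof}

\begin{proposition}\label{prop-nec}
Under the hypotheses of this subsection and Condition (H), there is a traceable set $R$ such that $Q$ is smoothing into $\YY\setminus R$.
\end{proposition}
\begin{proof}
Let $\{U_i\}$ be a countable base of the topology of $\XX$.

\emph{Step 1: $Q$ is smoothing from $Y_j$ into $Y_k$ whenever $k\le j$.} For $k<j$ this is Lemma \ref{lem-rect}(i). For $k=j$, that lemma applies to the rectangles $(U_i\cap Y_j)\times(Y_j\setminus U_i)$. They cover $Y_j\times Y_j$ except for the diagonal, which is $\Lambda$-null because the model is diffuse. Apply Lemma \ref{lem-smooth}(i).

\emph{Step 2: definition of $R$.} If $\lambda(Y_{j+1})=0$, put $R_{j+1}=\emptyset$. Otherwise, for $y\in Y_{j+1}$, let $\kappa(\cdot|y)$ be the conditional law of $(X_j,A_j)$ given $X_{j+1}=y$ under $\PP_\xi$. By (L2) and (L3), we may take it to be carried by $\KK\cap(Y_j\times\AA)$. Let $R_{j+1}$ be the set of $y\in Y_{j+1}$ for which the marginal $\kappa^{\XX}(\cdot|y)$ is a Dirac measure, say at $\hat x(y)$.

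The sets $C_i=U_i\cap Y_j$ and $B_i=\{y\in Y_{j+1}:\kappa^{\XX}(C_i|y)<1\}$ satisfy the hypothesis of Lemma \ref{lem-rect}(ii). Indeed, on $Y_{j+1}$ the measure $(\II_{Y_j\setminus C_i}\lambda_j)Q_\xi$ has density $1-\kappa^{\XX}(C_i|y)$ with respect to $\lambda_{j+1}$. If $x\in Y_j$ and $y\in Y_{j+1}\setminus R_{j+1}$, then $\kappa^{\XX}(\{x\}|y)<1$, so $(x,y)\in C_i\times B_i$ for some $i$.

Put $R=\bigcup_{j\ge0}R_{j+1}$. By Step 1, (L3) and Lemma \ref{lem-smooth}(i), the kernel $Q$ is smoothing into $\YY\setminus R$. Clearly $\eta(R)=0$. It remains to construct $\rho$. Fix $j$ and write $B=R_{j+1}$; we may assume $\lambda(B)>0$.

\emph{Step 3: a state of $B$ also determines the action taken in $Y_j$.} As $\lambda$ has no atoms, there is a null sequence $\{r_n\}$ with values in $\{-1,1\}$. Let $w_n=r_n\circ\hat x$ on $B$ and $w_n=0$ elsewhere. The image of $\II_B\lambda_{j+1}$ under $\hat x$ is at most $\lambda_j$. By (L1), it follows that $\{w_n\}$ is a null sequence too.

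Let $\psi:\AA\to[0,1]$ be continuous and put $\chi(x,a)=\psi(a)-\xi\psi(x)$. Define $\sigma_n\in\MM_\epsilon$ to be $(1+\epsilon r_n\chi)\xi$ on $Y_j$, $\xi^{w_n}$ on $B$, and $\xi$ elsewhere. Take a subsequence as in Lemma \ref{lem-test}. For bounded Carath\'eodory $f$ and bounded $h$ vanishing outside $B$, we have by (L2)
\begin{equation}\label{eq-post}
\EE_{\sigma_n}[f(X_j,A_j)h(X_{j+1})]=\int h\,\big(\kappa f+\epsilon w_n\,\kappa(f\chi)\big)\,\dd\lambda_{j+1}.
\end{equation}
Letting $n\to\infty$ gives $\EE_\sigma[f(X_j,A_j)h(X_{j+1})]=\int h\,\kappa f\,\dd\lambda_{j+1}$ for all such $h$.

Now replace $h$ with $hw_n$ in \eqref{eq-post}. Since $w_n^2=1$ on $B$, the limit is $\epsilon\int h\,\kappa(f\chi)\,\dd\lambda_{j+1}$. By \eqref{eq-test}, the limit is also $\int hw\,\kappa f\,\dd\lambda_{j+1}$. Hence
\[
w\,\kappa f=\epsilon\,\kappa(f\chi)\qquad\lambda\text{-almost everywhere on }B .
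\]
The choices $f=1$ and $f=\chi$ give $w=\epsilon\kappa\chi$ and $\kappa(\chi^2)=(\kappa\chi)^2$. Thus $\psi(a)$ is $\kappa(\cdot|y)$-almost surely constant, for $\lambda$-almost every $y\in B$.

Let $\psi$ run over a countable family that determines probability measures on $\AA$. We conclude that, for $\lambda$-almost every $y\in B$, the measure $\kappa(\cdot|y)$ is a Dirac measure at a point $\rho(y)=(\hat x(y),\hat a(y))$. On the exceptional set, put $\hat a=\alpha_0\circ\hat x$. The function $w$ associated with $\psi$ satisfies
\begin{equation}\label{eq-w}
w(y)=\epsilon\big(\psi(\hat a(y))-\xi\psi(\hat x(y))\big)\qquad\lambda\text{-almost everywhere on }B .
\end{equation}

\emph{Step 4: $B$ is entered only from $Y_j$.} By (L3), it is not entered from earlier layers. Let $C=\bigcup_{i>j}Y_i$, and let $\nu$ be the restriction of $(\II_C\lambda)Q_\xi$ to $B$, so that $\nu\le\lambda$. We must show that $\nu=0$.

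Keep $\psi$, $\sigma_n$ and $w$ from Step 3. By Step 1 and Lemma \ref{lem-smooth}(i), the kernel $Q$ is smoothing from $C$ into $B$. For every $t$ and every bounded $h$, \eqref{eq-ui} gives
\[
\big|\EE_{\sigma_n}[\II_C(X_t)(hw_n)(X_{t+1})]\big|\le\int_CQ^*(hw_n)\,\dd\mu_{\sigma_n}^{\XX}\to0 .
\]
By \eqref{eq-test}, $w$ vanishes almost everywhere for the measure $\PP_\sigma\{X_t\in C,\ X_{t+1}\in\cdot\}$. This measure is at least $(1-\epsilon)^{t+1}\PP_\xi\{X_t\in C,\ X_{t+1}\in\cdot\}$, since the same bound holds for every $\sigma_n$. Summing over $t$ shows that $w=0$ $\nu$-almost everywhere.

Use \eqref{eq-w} and let $\psi$ run again over the countable family. We get $\xi(\cdot|\hat x(y))=\delta_{\hat a(y)}$ for $\nu$-almost every $y$. But the support of $\xi(\cdot|x)$ has at least two points for every $x\in\YY$. Hence $\nu=0$.

Finally, Step 3 and (L1) show that $\rho(y)=(x,a)$ for $\lambda(\dd x)\xi(\dd a|x)Q(\dd y|x,a)$-almost every transition from $Y_j$ into $B$. By Step 4, almost every transition into $B$ is of this kind. Since $j$ was arbitrary, $R$ is traceable.
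\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
Suppose that $\fM$ satisfies Assumption (A), is diffuse, and has at least two actions at each state of $\YY$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\fP$ has a continuous section over some nonempty open subset of $\cO$.
\item[(b)] The stationary section $\fs$ is continuous on $\cO$.
\item[(c)] The set $\cS_{\MM}$ is compact.
\item[(d)] There is a traceable set $R$ such that $Q$ is smoothing into $\YY\setminus R$.
\end{itemize}
When they hold, $\fs$ is the only continuous section over $\cO$.
\end{theorem}
\begin{proof}
Proposition \ref{prop-suff} gives (d)$\Rightarrow$(b), and \eqref{eq-closed} gives (b)$\Leftrightarrow$(c). The implication (b)$\Rightarrow$(a) is trivial. Uniqueness is part of Proposition \ref{prop-best}.

Suppose that (a) holds for an open set $V$. By Proposition \ref{prop-best}, $\fs$ is continuous on $V$. Choose $\sigma^*\in\MM$ with $\mu_{\sigma^*}\in V$, and a closed neighborhood $W\subseteq\fP^{-1}(V)$ of $\PP_{\sigma^*}$. If $\sigma\ge(1-\epsilon)^2\sigma^*$, the law of $H_t$ under $\sigma$ is at least $(1-\epsilon)^{2t}$ times its law under $\sigma^*$. Hence, for $\epsilon$ small enough, $\PP_\sigma\in W$ for all such $\sigma$.

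Fix this $\epsilon$. Take any reference policy $\xi'$ and use $\xi=(1-\epsilon)\sigma^*+\epsilon\xi'$ as the reference policy. If $\sigma_n\in\MM_\epsilon$ and $\PP_{\sigma_n}\to\PP$, then $\PP\in W$ and $\mu_{\sigma_n}\to\fP(\PP)\in V$. It follows that $\PP=\lim_n\fs(\mu_{\sigma_n})=\fs(\fP(\PP))\in\cS_{\MM}$. So Condition (H) holds, and Proposition \ref{prop-nec} yields (d).
\end{proof}

Openness is much more restrictive.

\begin{theorem}\label{th-open}
Under the hypotheses of Theorem \ref{th-main}, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\fP$ is an open mapping onto $\cO$.
\item[(b)] $\fP$ is injective.
\item[(c)] There is a traceable set $R$ such that, $\PP_\xi$-almost surely, $X_t\in R$ for $1\le t<T$.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). Let $\fP(\PP)=\mu$, and choose selectors with $\PP_{\phi_m}\to\fs(\mu)$. If $W$ is a neighborhood of $\PP$, then $\mu_{\phi_m}\in\fP(W)$ for large $m$. By Lemma \ref{lem-pure}(i), this means $\PP_{\phi_m}\in W$. Hence $\PP=\fs(\mu)$.

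(b)$\Rightarrow$(a). A continuous bijection between compact metric spaces is a homeomorphism.

(b)$\Rightarrow$(c). Let $\iota:\KK\to(0,1]$ be measurable and injective. Its range is a Borel set, on which its inverse is measurable. Put $W_0=0$ and $W_t=\iota(X_{t-1},A_{t-1})$ for $t\ge1$. Let $\pi$ be the policy that uses at time $t$ the distribution \eqref{eq-signal}, with $\epsilon=1/2$ and with $W_t$ in place of $w$.

By (b), $\PP_\pi=\PP_\sigma$ for some $\sigma\in\MM$. Conditioning $\tilde g(X_t,A_t)$ on $H_t$ gives $W_t=w(X_t)$ almost surely on $\{T>t\}$, where $w=\sigma\tilde g$. This also holds $\PP_\xi$-almost surely, because $\pi_t\ge\xi/2$ for all $t$. Take $R=w^{-1}(\iota(\KK))$ and $\rho=\iota^{-1}\circ w$.

(c)$\Rightarrow$(b). Starting from $X_t$, iterate $\rho$ until a state outside $R$ is reached. By Lemma \ref{lem-trace}, under any policy this almost surely reconstructs $t$ and $H_t$ on $\{T>t\}$. So every policy agrees almost surely with a stationary one. Thus $\cS=\cS_{\MM}$, and $\fP$ is injective on $\cS_{\MM}$.
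\end{proof}

\subsection{Discussion}

\noindent\textit{The initial distribution charges every reachable set.} If $\lambda\ll\eta$, traceable sets are $\lambda$-null, and the two theorems simplify.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{th-main}, suppose that $\lambda\ll\eta$. Then $\fP$ has a continuous section if and only if $Q$ is smoothing into $\YY$. It is open if and only if $T\le1$ almost surely under every policy.
\end{corollary}

\noindent\textit{The kernel has a density.} Suppose that, for $\lambda$-almost every $x$, the restriction of $Q(\cdot|x,a)$ to $\YY$ is absolutely continuous with respect to $\lambda$ for all $a$, and is continuous in $a$ for total variation. A null sequence tends to zero uniformly on compact subsets of $L^1(\lambda)$, so $Q$ is smoothing into $\YY$. Under Assumption (A), Proposition \ref{prop-suff} then shows that $\fs$ is continuous. This is the kind of setting studied in \cite{DP22,Y}. By Scheff\'e's lemma, it includes all countable state spaces.

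\medskip\noindent\textit{Examples.} In all the examples, $\partial$ is isolated and $\beta\in(0,1)$ is fixed. At each step the process moves to $\partial$ with probability $1-\beta$, and otherwise follows the stated dynamics. These models are therefore uniformly absorbing. Their absorbing set has empty boundary, so the boundary conditions of \cite{DP} hold. In this subsection the action space is finite and the models satisfy both (S) and (W). We take $\xi$ to be uniform on the actions.

\begin{example}\label{ex-gauss}
Let $\YY=\mathbb R^n$, let there be at least two actions, and let $\eta$ be equivalent to Lebesgue measure. The dynamics is
\[
X_{t+1}=LX_t+b(A_t)+\zeta_t ,
\]
where $L$ is an invertible matrix and the $\zeta_t$ are independent centered Gaussian vectors with covariance $\Sigma\ne0$. The model is diffuse, and $\lambda$ is equivalent to $\eta$.

If $\Sigma$ is nonsingular, the kernel has a density and is smoothing. If $\Sigma v=0$ for some $v\ne0$, consider $e_k(y)=\exp(\mathrm{i}k\,v\cdot y)$. Its real and imaginary parts form null sequences, whereas $|Qe_k|\equiv\beta$. By Corollary \ref{cor}, \emph{a continuous section exists if and only if $\Sigma$ is nonsingular}. For singular $\Sigma$ there is none, even if the $n$-step transition probabilities of each constant policy have smooth densities.
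\end{example}

\begin{example}\label{ex-circle}
Let $\YY=\mathbb R/\mathbb Z$, let $\eta$ be Lebesgue measure, and let $\AA=\{-1,1\}$. The dynamics is
\[
X_{t+1}=X_t+b(A_t)+\zeta_t ,
\]
where $b(\pm1)$ are arbitrary and the $\zeta_t$ are independent with an atomless law $\nu$. The model is diffuse and $\lambda=\eta/(1-\beta)$.

If the Fourier coefficients $\hat\nu(k)$ tend to zero, convolution with $\nu$ is compact on $L^2$, so $Q$ is smoothing. Conversely, the characters $e_k(y)=\exp(2\pi\mathrm{i}ky)$ satisfy $|Qe_k|\equiv\beta|\hat\nu(k)|$. By Corollary \ref{cor},
\[
\fP\text{ has a continuous section}\quad\Leftrightarrow\quad\hat\nu(k)\to0 .
\]

For $0<\theta<1/2$, let $\nu_\theta$ be the law of $(1-\theta)\sum_{i\ge0}\varepsilon_i\theta^i$, where the $\varepsilon_i$ are independent and uniform on $\{0,1\}$. This is the singular measure on the Cantor set of ratio $\theta$. By the theorem of Erd\H os and Salem \cite[Chapter IV]{Sa}, $\hat\nu_\theta(k)\to0$ if and only if $1/\theta$ is not a Pisot number. (A Pisot number is a real algebraic integer greater than one whose other conjugates, if any, have modulus less than one.) Hence \emph{a continuous section exists if and only if $1/\theta$ is not a Pisot number}. There is one for $\theta=2/5$. For $\theta=1/3$ and $\theta=\sqrt2-1$ there is none, even locally. The projection is not open for any $\theta$.

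The size of the discontinuity can be bounded from below. Take $b\equiv0$, and consider the continuous functional $\Phi(\PP)=\int A_0A_1\II_{\{T>1\}}\,\dd\PP$. The policies $\sigma_k(\{1\}|x)=(1+\cos2\pi kx)/2$ satisfy
\[
\mu_{\sigma_k}\to\mu_\xi,\qquad\Phi(\PP_{\sigma_k})=\tfrac\beta2\operatorname{Re}\hat\nu(k),\qquad\Phi(\PP_\xi)=0 .
\]
By Proposition \ref{prop-best}, for \emph{every} section $s$ and every open neighborhood $V$ of $\mu_\xi$,
\[
\sup_V\Phi\circ s-\inf_V\Phi\circ s\ \ge\ \frac\beta2\limsup_{k\to\infty}|\operatorname{Re}\hat\nu(k)| .
\]
For $\theta=1/3$ we have $\hat\nu(3^m)=\prod_{i\ge1}|\cos(2\pi3^{-i})|>1/3$ for all $m$. The right-hand side then exceeds $\beta/6$.
\end{example}

\begin{remark}
The traceable part cannot be omitted from Theorem \ref{th-main}(d). Let the state consist of a point of $[0,1]$, drawn uniformly at time zero and never changed, together with the word formed by the past actions in $\{0,1\}$. By Theorem \ref{th-open}, $\fP$ is a homeomorphism. Yet $Q$ is not smoothing, since it preserves oscillations in the first coordinate.

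The requirement that no state be repeated cannot be omitted either. Let $\YY=[0,1]$, let $\eta$ be Lebesgue measure, let $\AA=\{0,1\}$ and let $X_{t+1}=X_t$. Then (d) fails, because $\lambda\ll\eta$ and $Qw=\beta w$. However, drawing $(X_0,A_0)$ from $(1-\beta)\mu$ and repeating the action $A_0$ until absorption defines a continuous section. We do not give a criterion for models with atoms or repeated states; for them, only the sufficient condition of Proposition \ref{prop-suff} is proved here.
\end{remark}

\section{Weakly continuous absorbing control models}\label{sec-4}

The Conditions (W) ask that $x\mapsto\AA(x)$ be compact-valued, upper semicontinuous and weakly measurable, and that $Q$ be weakly continuous on $\KK$. For a uniformly absorbing model with an isolated cemetery, they imply that $\cS$ is compact and $\fP$ is continuous \cite[Lemma 2.6 and Corollary 3.9]{DP}. In this setting, small changes of the actions can encode the whole past. As a result, there may be no proper closed class of strategic measures that produces all the occupation measures.

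\begin{proposition}
Let $\YY=\AA=[0,1]$, $\eta=\delta_0$ and $Q(\cdot|x,a)=\beta\delta_a+(1-\beta)\delta_\partial$ for $x\in\YY$, where $0<\beta<1$ and $\partial$ is an isolated absorbing state with a single action. This model is uniformly absorbing and satisfies the Conditions (W). The projection $\fP$ is not injective, and yet no proper closed subset of $\cS$ is mapped onto $\cO$. In particular, $\fP$ has no continuous section over $\cO$.
\end{proposition}
\begin{proof}
The first assertion is clear. Before absorption, the states are determined by the actions. So a policy amounts to a law $\gamma$ on $[0,1]^{\mathbb N}$ for the sequence of actions, stopped at an independent geometric time. The resulting map $\gamma\mapsto\PP^\gamma$ is continuous, injective and onto $\cS$.

The occupation measure depends only on the laws of the pairs $(A_t,A_{t+1})$ under $\gamma$. These laws are unchanged if, in a sequence of independent uniform actions, $A_2$ is replaced with $A_0$. Hence $\fP$ is not injective.

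Consider the finitely supported laws $\gamma$ for which all the coordinates of all the points of the support are distinct and nonzero. They are dense. Let $\gamma$ be one of them, and let $\mu_\pi=\fP(\PP^\gamma)$. Under $\pi$, the action $0$ is never used before absorption, so the state $0$ is visited only at time zero. The law of $A_0$ is therefore determined by $\mu_\pi$. At every other state charged by $\mu_\pi$, a single action is used. Thus $\PP_\pi=\PP^\gamma$.

A closed set mapped onto $\cO$ must contain all these measures $\PP^\gamma$, so it equals $\cS$. The range of a continuous section would be such a closed set, and $\fP$ would then be injective.
\end{proof}

\end{document}
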